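# A Short Proof of a Corrected Convergence Theorem for Data Augmentation

Claude

*Autonomous unpublished manuscript*

Data augmentation approximates a posterior density by applying one integral operator repeatedly. The main theorem of Tanner and Wong (1987, Theorem 3) asserts that the $L_1$ errors satisfy $e_{i+1}\le\alpha^i e_0$ for some $\alpha<1$. It assumes a connected parameter space, a bounded, equicontinuous, locally positive kernel, and a starting density bounded by a multiple of the posterior. Tacitly, nonempty open sets of parameters have positive volume. As printed, the theorem is false. The error may stay constant for several steps, and on an unbounded space it may have no geometric rate at all.

This article gives a short proof of what can be saved. Under the original hypotheses, the error is at most a geometric term plus any prescribed tolerance. If the parameter space also has finite volume, a geometric bound holds after a fixed delay, with one rate for all starting densities. If, moreover, the kernel is everywhere positive, the printed inequality holds exactly. All three statements come from one estimate, proved by the triangle inequality and dominated convergence. A separate argument determines, under the original hypotheses, which models have a geometric rate from every permitted start.

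KEY WORDS: Counterexample; Doeblin's method; Geometric convergence; Gibbs sampler; Maximal correlation.

## 1. INTRODUCTION

Theorem 3 of Tanner and Wong (1987), called the *original claim* below, cannot be proved at its printed strength, because it has counterexamples. The purpose of this article is to prove corrected versions by elementary means. The idea is that the error has integral zero, so a small multiple of the posterior can be subtracted from the iterated kernel without changing its action on the error. If the difference were nonnegative, the operator would be a strict contraction on errors. It suffices for the negative part to be small on average, and dominated convergence provides this.

Section 2 fixes the assumptions and states the original claim. Section 3 gives two counterexamples. Section 4 contains the whole proof of the corrected theorems and depends only on Section 2. Section 5 characterizes the models, among those satisfying the original hypotheses, in which every permitted start converges geometrically. Section 6 comments on applications.

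Several routes to convergence are already known. Schervish and Carlin (1992) and Liu, Wong, and Kong (1995) obtained geometric rates from the theory of compact operators, under a square integrability condition on the kernel. Doeblin's theory of ergodic classes (Doob 1953, chap. V) yields geometric convergence in the finite volume case treated here. Yu (2008) gave a short entropy proof of convergence, without a rate, for a positive joint density and a start of finite relative entropy.

The closest work is the direct proof of Markov chain convergence by Forré (2026), which also covers kernels with singular parts. It establishes a common minorant for the images of two laws dominated by a multiple of the target, renormalizes the positive and negative parts of the error, and argues by contradiction. It gives no rate. The present proof shares its use of monotonicity, preserved domination, eventual positivity, and truncation. The simplification is that one linear inequality, Lemma 2, replaces the common minorant, the renormalization, and the contradiction. The same inequality gives the geometric rate in finite volume. No compactness, spectral theory, or Markov chain limit theorem enters Section 4.

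Subtracting a fixed measure from the kernel is Doeblin's device. Contraction estimates with a remainder appear in proofs of Harris's theorem (Hairer and Mattingly 2011; Cañizo and Mischler 2021) and, in $L_2$, as weak Poincaré inequalities (Röckner and Wang 2001). The connectedness argument in Lemma 1 is adapted from Tanner and Wong. Gibbs samplers without a geometric rate are also well known (Papaspiliopoulos and Roberts 2008; Tan, Jones, and Hobert 2012), although I know of no earlier explicit refutation of the original claim.

## 2. THE ITERATION AND THE ORIGINAL CLAIM

Let $\Theta$ be a connected measurable subset of $R^p$, with its relative topology. Throughout, every nonempty open subset of $\Theta$ is assumed to have positive Lebesgue measure. Tanner and Wong use this tacitly in proving their Lemma 1. It holds whenever $\Theta$ lies between an open subset of $R^p$ and its closure.

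Write $y$ for the observed data, $z$ for the latent data, and $g_*(\theta)=p(\theta\mid y)$. Define

$$K(\theta,\phi)=\int p(\theta\mid z,y)\,p(z\mid\phi,y)\,dz,\qquad Tf(\theta)=\int K(\theta,\phi)f(\phi)\,d\phi,$$

where the first integral is a sum if $z$ is discrete. The kernel is jointly measurable, each $K(\cdot,\phi)$ is a density, and $Tg_*=g_*$. Given a starting density $g_0$, put

$$g_i=T^ig_0,\qquad f_i=g_i-g_*,\qquad e_i=\|f_i\|,$$

where $\|f\|=\int|f|$. Call $g_0$ *admissible* if $g_0\le Mg_*$ for some finite $M$, which is necessarily at least 1.

The operator $T$ preserves order and integrals. Hence $|Tf|\le T|f|$ and $\|Tf\|\le\|f\|$, so $e_i$ is nonincreasing. Also, $g_0\le Mg_*$ implies $0\le g_i\le Mg_*$, and therefore

$$|f_i|\le Mg_*\quad\text{for all } i.\tag{2.1}$$

The regularity assumption of Tanner and Wong is as follows.

*Condition (C).* The kernel is bounded, the functions $K(\cdot,\phi)$ form an equicontinuous family, and each point of $\Theta$ has an open neighborhood $U$ such that $K>0$ on $U\times U$.

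The original claim is that, under (C), each admissible start has an $\alpha\in(0,1)$ for which

$$e_{i+1}\le\alpha^i e_0\quad\text{for all } i\ge0.\tag{2.2}$$

## 3. TWO COUNTEREXAMPLES

Consider either $\Theta=[0,6]$ with $g_*=1/6$, or $\Theta=[0,\infty)$ with $g_*(\theta)=(1+\theta)^{-2}$. Take $g_*$ as the prior and let $y$ be independent of $(\theta,z)$. Let $z$ be a random rounding of $\theta$ to an integer in $\Theta$:

$$p(z\mid\theta,y)=\lambda_z(\theta)=(1-|\theta-z|)^+,\qquad p(\theta\mid z,y)=\frac{\lambda_z(\theta)g_*(\theta)}{\int\lambda_zg_*}.$$

Both models satisfy (C). Indeed, $g_*$ varies by a factor of at most 9 on the support of $\lambda_z$, and $\int\lambda_z\ge1/2$. Thus $g_*/\int\lambda_zg_*\le18$ on that support. Since $|g_*'|\le2g_*$, each $p(\cdot\mid z,y)$ is bounded by 18 and has Lipschitz constant at most 54. The mixtures $K(\cdot,\phi)$ inherit both bounds. Finally, the open sets $U=\{\lambda_z>0\}$ cover $\Theta$, and $K>0$ on each $U\times U$.

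In both models mass travels at a bounded speed. If $f$ vanishes outside $[j,k]$, where $j$ and $k$ are integers, then $Tf$ vanishes outside $[j-1,k+1]$.

### Compact Example

On $[0,6]$, let $u$ and $v$ be the restrictions of $g_*$ to $[0,1]$ and $[5,6]$, and take $g_0=g_*+u-v\le2g_*$. Then $T^2u$ is supported in $[0,3]$ and $T^2v$ in $[3,6]$. No cancellation occurs, so

$$e_2=\|T^2u\|+\|T^2v\|=1/3=e_0.$$

This contradicts (2.2) at $i=1$. It also refutes the strict contraction asserted in Lemma 2 of Tanner and Wong.

### Heavy-Tailed Example

On $[0,\infty)$, let $g_0$ be uniform on $[0,1]$, so that $g_0\le4g_*$. Then $g_i$ vanishes beyond $i+1$, and

$$e_i\ge\int_{i+1}^\infty g_*=\frac1{i+2}.$$

No bound $e_i\le A\alpha^i$ with $\alpha<1$ is possible. This exposes a second gap in the original proof. Its step (e) evaluates $\|Tf\|/\|f\|$ at a limit of the errors, but that limit is the zero function.

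## 4. CONVERGENCE THEORY

The first lemma spreads local positivity over the whole space.

*Lemma 1.* Under (C), for each density $g$ and each $\theta$, we have $T^ng(\theta)>0$ for all sufficiently large $n$.

*Proof.* For $n\ge1$, the density $T^ng$ is continuous by dominated convergence, so $S_n=\{T^ng>0\}$ is open and nonempty. If a neighborhood $U$ from (C) meets $S_n$, the intersection has positive measure, and hence $U\subset S_{n+1}$. It follows that the $S_n$ increase and that their union is closed as well as open. By connectedness, the union is $\Theta$. ∎

The second lemma is the estimate from which both theorems follow.

*Lemma 2.* Assume (C). Given an integrable $b\ge0$ and $\varepsilon>0$, there are $n\ge1$ and $\delta\in(0,1)$ such that

$$\|T^nf\|\le(1-\delta)\|f\|+\delta\varepsilon c\tag{4.1}$$

whenever $\int f=0$ and $|f|\le cb$ for a constant $c\ge0$. If $K>0$ everywhere, one may take $n=1$.

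*Proof.* Let $K_n(\cdot,\phi)=T^{n-1}K(\cdot,\phi)$, which is the kernel of $T^n$, and put

$$r(\phi)=\int\bigl[g_*(\theta)-K_n(\theta,\phi)/\delta\bigr]^+\,d\theta.$$

By dominated convergence,

$$\lim_{\delta\downarrow0}\int rb=\iint_{\{K_n=0\}}g_*(\theta)b(\phi)\,d\theta\,d\phi.$$

The right side tends to 0 as $n\to\infty$, by Lemma 1 and dominated convergence. If $K>0$, it is already 0 at $n=1$. Choose $n$, and then $\delta$, so that $\int rb\le\varepsilon/2$.

The identity $|x|=x+2(-x)^+$ gives $\|K_n(\cdot,\phi)-\delta g_*\|=1-\delta+2\delta r(\phi)$. Since $\int f=0$,

$$\|T^nf\|=\Bigl\|\int\bigl[K_n(\cdot,\phi)-\delta g_*\bigr]f(\phi)\,d\phi\Bigr\|\le\int(1-\delta+2\delta r)|f|\le(1-\delta)\|f\|+\delta\varepsilon c.\qquad∎$$

The first theorem adds nothing to the original hypotheses.

*Theorem 1.* Assume (C). For each $\varepsilon>0$ there are $n\ge1$ and $\delta\in(0,1)$ such that, for every $M$ and every density $g_0\le Mg_*$,

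$$e_i\le(1-\delta)^{\lfloor i/n\rfloor}e_0+M\varepsilon\quad\text{for all } i\ge0.\tag{4.2}$$

Moreover, $e_i\to0$ for every starting density, admissible or not. In particular, $T$ fixes no density other than $g_*$.

*Proof.* By (2.1), Lemma 2 with $b=g_*$ gives $e_{i+n}\le(1-\delta)e_i+\delta M\varepsilon$. Iteration and monotonicity give (4.2). As $\varepsilon$ is arbitrary, every admissible start converges.

Lemma 1 applied to $g_*$ shows that $g_*>0$ almost everywhere. Thus any density $g_0$ is the $L_1$ limit, as $M\to\infty$, of the admissible densities $\tilde g_M$ proportional to $\min(g_0,Mg_*)$. Since $T$ does not increase distances, $\limsup_i e_i\le\|g_0-\tilde g_M\|\to0$. ∎

The tolerance disappears when the bound on the kernel is integrable.

*Theorem 2.* Assume (C), and suppose that $K(\theta,\phi)\le b(\theta)$ for all $\theta,\phi$, with $b$ integrable. (This is automatic if $\Theta$ has finite volume.) Then there are $n\ge1$ and $\alpha\in(0,1)$ such that, for every starting density,

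$$e_{i+n}\le\alpha^ie_0\quad\text{for all } i\ge0.\tag{4.3}$$

If also $K>0$ everywhere, one may take $n=1$, which is exactly (2.2).

*Proof.* We have $|f_{i+1}|=|Tf_i|\le e_ib$. Lemma 2 with $\varepsilon=1/2$ and $c=e_i$ gives

$$e_{i+n+1}\le(1-\delta)e_{i+1}+\tfrac12\delta e_i\le(1-\delta/2)e_i.$$

Put $\alpha=(1-\delta/2)^{1/(n+1)}$. If $j$ is the multiple of $n+1$ among $i,\dots,i+n$, then $e_{i+n}\le e_j\le\alpha^je_0\le\alpha^ie_0$. ∎

*Remark 1.* Both departures from the original claim are needed. By the heavy-tailed example, the term $M\varepsilon$ cannot be deleted from (4.2). By the compact example, $n$ cannot always be 1 in (4.3).

*Remark 2.* Where it applies, Theorem 2 improves on the original claim in two ways. The start need not be admissible, and the rate does not depend on it.

*Remark 3.* Apart from supplying a constant $b$ in finite volume, Condition (C) was used only through the conclusion of Lemma 1. That conclusion is immediate when $K>0$. For positive kernels, therefore, Theorem 1 holds on any $\sigma$-finite measure space, and so does Theorem 2 when an integrable $b$ exists. This includes countable parameter spaces.

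## 5. THE EXACT RANGE OF THE GEOMETRIC RATE

Theorem 2 leaves open the models whose kernels have no integrable bound. To settle them, take all expectations under the joint posterior of $(\theta,z)$ and define the squared maximal correlation

$$\gamma=\sup\bigl\{\operatorname{var}E[h(\theta)\mid z]:\operatorname{var}h(\theta)=1\bigr\}\le1.$$

Its role in data augmentation is due to Liu, Wong, and Kong (1994). The dichotomy below is a version of the known equivalence between geometric convergence and a spectral gap for reversible chains (Roberts and Rosenthal 1997; Roberts and Tweedie 2001; see also Bradley 2019). A proof is included for completeness.

*Theorem 3.* Assume (C).

(a) If $\gamma<1$, every density $g_0\le Mg_*$ satisfies $e_i\le M^{1/2}\gamma^i$. For such a start with $e_0>0$, inequality (2.2) holds for some $\alpha\in(0,1)$ if and only if $e_2<e_0$. The last condition is automatic if $K>0$ everywhere.

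(b) If $\gamma=1$, some admissible start satisfies no bound $e_i\le A\alpha^i$ with $\alpha<1$.

*Proof.* Let $H$ be the space of mean zero functions in $L_2(g_*)$, with norm $\|\cdot\|_2$, and let $Ph=T(hg_*)/g_*$. Bayes's formula gives $Ph=E\{E[h\mid z]\mid\theta\}$, so $\langle Ph,k\rangle=E\{E[h\mid z]E[k\mid z]\}$. Thus $P$ is self-adjoint on $H$, has norm $\gamma$, and does not increase the supremum norm.

(a) With $h=f_0/g_*$, we have $\|h\|_2^2\le M$ and $e_i=E|P^ih|\le\gamma^i\|h\|_2$. The condition $e_2<e_0$ is necessary for (2.2), by the case $i=1$. If it holds, the numbers $(e_{i+1}/e_0)^{1/i}$, $i\ge1$, are all less than 1 and have upper limit at most $\gamma$. Their supremum is then less than 1, which gives (2.2). If $K>0$, both $Tf_0^+$ and $Tf_0^-$ are everywhere positive. Hence $|Tf_0|<T|f_0|$ and $e_2\le e_1<e_0$.

(b) Suppose that every admissible start has a geometric bound. Let $H_\infty$ be the Banach space of essentially bounded members of $H$, with the essential supremum norm. For nonzero $h\in H_\infty$, the density $(1+h/\|h\|_\infty)g_*$ is admissible. Therefore $\|P^ih\|_2^2\le\|h\|_\infty E|P^ih|$ decays geometrically, and the closed sets

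$$\{h\in H_\infty:\|P^ih\|_2\le k(1-1/k)^i\text{ for all } i\},\qquad k=2,3,\dots,$$

cover $H_\infty$. By Baire's theorem, one member of a countable closed cover of a Banach space contains a ball. Every $h\in H_\infty$ is a multiple of a difference of two points of that ball. So there is a single $\rho<1$ such that $\|P^ih\|_2\le A_h\rho^i$ for all $h\in H_\infty$ and all $i$.

If $\|h\|_2=1$, then $\|P^jh\|_2^2=\langle h,P^{2j}h\rangle\le\|P^{2j}h\|_2$. By induction,

$$\|Ph\|_2^{2^m}\le\|P^{2^m}h\|_2\le A_h\rho^{2^m}.$$

Taking roots and letting $m\to\infty$ gives $\|Ph\|_2\le\rho$. Since $H_\infty$ is dense in $H$, it follows that $\gamma\le\rho<1$. ∎

*Remark 4.* Positivity of $K$ alone does not rescue the original claim. Let $g_*$ be the standard Cauchy density, and let $z$ given $\theta$ be $N(\theta,1)$. Write $w$ for the standard normal density, $s=z-\theta$, and $a=\int w(t)e^{-|t|}dt$. Since $|(\log g_*)'|\le1$, we have $p(z\mid y)\ge ag_*(\theta)e^{-|s|}$. Hence $p(\theta\mid z,y)$ and its derivative in $\theta$ are at most $(1+|s|)e^{|s|}w(s)/a$ in absolute value. This is bounded, so (C) holds, and clearly $K>0$.

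Now let $h$ be the identity function truncated at $\pm t$. Then

$$\operatorname{var}h-\operatorname{var}E[h\mid z]\le E[h(\theta)-h(z)]^2\le1,$$

whereas $\operatorname{var}h\to\infty$ as $t\to\infty$. Thus $\gamma=1$, and Theorem 3(b) applies.

## 6. PRACTICAL USE OF THE RESULTS

The bound required in Theorem 2 can often be read from the augmented posteriors. If $p(\theta\mid z,y)\le b(\theta)$ for all $z$, the same bound holds for $K$. When $z$ takes finitely many values, $b=\sum_zp(\cdot\mid z,y)$ will do.

In the genetic linkage example of Tanner and Wong, take $\Theta=(0,1)$. The augmented posteriors are finitely many beta densities with positive integer parameters, so (C) holds and $K>0$. Theorem 2 therefore establishes the printed inequality (2.2) for that example, with one $\alpha$ for all starting densities.

These results concern the exact iterates $g_i$, which are also the marginal densities of the successive draws when one imputation is made per iteration. They do not bound the Monte Carlo error of a finite sample.
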